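# On the Size of Contracted Action Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Varzinczak's algorithm for contracting an effect law returns a list of action theories. Each has linearly many laws, but the list may be exponentially long. We show that, as long as the vocabulary is kept fixed, this cannot be remedied by choosing or merging the alternatives impartially. First, we give modular theories with $n$ atoms and $O(n)$ laws on which a contraction has size $2^{\Omega(n)}$ whenever it gives up the law, adds only transitions that the algorithm could add, and respects the symmetries of the input. This is optimal up to the constant in the exponent. If minimal change is instead measured by set inclusion or Hamming distance, subject to the retained laws, we obtain $2^{\Omega(\sqrt n)}$ for lists and $2^{\Omega(n)}$ for single theories. Second, we give a theory with one law for which merging all outputs of the algorithm takes at least $(2^n-1)/3$ laws. Third, using a recent matrix rigidity theorem, we show that every list covering exactly the algorithm's transitions can be forced to have size $2^{\Omega(n^{1/4})}$, whether symmetric or not. The bounds allow laws of arbitrary length and use no complexity-theoretic assumption.

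## 1. Introduction

An agent operates a control panel with a button, an alarm and 150 lamps, of which 50 are normally lit. She knows that if pressing the button leaves the alarm on, then again 50 lamps are lit, and at most one of them was lit before. She also believes that in a normal, quiet state the button does not set off the alarm. All this takes about eleven thousand effect laws, essentially one for each pair of lamps.

One day she learns that her last belief is unreliable, and so she must admit some transitions in which the alarm goes off. Minimal change tells her to admit only those that disturb as few lamps as her other laws permit, which means that exactly one lamp stays lit. Nothing she knows distinguishes one lamp from another, so she would like her new theory not to distinguish them either. We shall see that any such theory has more than 600 million laws.

This is an instance of *action theory contraction*, as studied by Herzig, Perrussel, and Varzinczak (2006) and by Varzinczak (2010). The latter gives an algorithm that hands the knowledge engineer a set of alternative theories. He proves that the number of laws in each alternative is linear, and argues that output size matters more than running time because the change can be computed offline. However, there is an alternative for every state satisfying the antecedent of the contracted law. He also discusses the objection that returning several theories violates the principle of categorical matching.

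Could a better algorithm return a few small theories, or just one? It can if it picks a state arbitrarily and discards the other alternatives. We show that it cannot if it has to be either *neutral*, treating symmetric alternatives alike, or *complete*, omitting no transition. The table gives our worst-case bounds for inputs with $n$ atoms and length polynomial in $n$. In every row the output uses the same atoms, gives up the law in at least one theory, and adds only transitions that are minimal in the stated sense.

| Minimal change | Requirement | Output | Size | Theorem |
|---|---|---|---|---|
| inclusion or Hamming distance, subject to the retained laws | neutral | one theory | $2^{\Omega(n)}$ | 5.1 |
| the same | neutral | list | $2^{\Omega(\sqrt n)}$ | 5.1 |
| as in Varzinczak's algorithm | neutral | list | $2^{\Omega(n)}$ | 5.2 |
| the same | complete | one theory | $\ge (2^n-1)/3$ | 6.1 |
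| the same | complete | list | $2^{\Omega(n^{1/4})}$ | 6.2 |

One theory with $2^n$ laws is always enough. The last row, and only that row, depends on a recent theorem of Cao, Qi, and Wang (2026).

Section 2 recalls the logic and the algorithm. Section 3 states our requirements on contraction, and Section 4 explains their form. Sections 5 and 6 contain the lower bounds, and Section 7 shows that their hypotheses are needed. We compare with earlier work in Section 8 and close with open questions.

## 2. Logical Preliminaries

### 2.1 Action Theories and Their Transitions

Let $\mathfrak{Prop}$ be a set of $n$ atoms. We identify a *state* with the set of atoms true in it. For a Boolean formula $\varphi$, $val(\varphi)$ is the set of states satisfying $\varphi$. For a state $u$, $\delta_u$ is the conjunction of the literals true in $u$. A *transition* is a pair of states. We write $\triangle$ for symmetric difference, and logarithms are binary unless indicated.

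One action $a$ will be enough. A *model* is a pair $\langle W,R\rangle$, where $W$ is a set of states and $R\subseteq W\times W$ interprets the modality $[a]$. Formulas are global axioms, and $\models$ denotes global consequence. An *action theory* is a finite set of static laws $\varphi$, effect laws $\varphi\to[a]\psi$ and executability laws $\varphi\to\langle a\rangle\top$, with $\varphi,\psi$ Boolean. We identify two effect laws when their antecedents are equivalent and so are their consequents.

**Definition 2.1 (Allowed Transitions)** *An* effect theory *is an action theory with only effect laws. A transition* violates *$\varphi\to[a]\psi$ if it lies in $val(\varphi)\times val(\neg\psi)$. For an effect theory $\mathcal T$, $R(\mathcal T)$ is the set of transitions that violate no law of $\mathcal T$.*

Thus an effect law forbids a *rectangle*, that is, a product of two sets of states. Every rectangle is forbidden by some law. The pair $\langle W,R\rangle$ is a model of $\mathcal T$ exactly when $R\subseteq R(\mathcal T)$. Hence, for effect theories, $\mathcal T\models\mathcal T'$ if and only if $R(\mathcal T)\subseteq R(\mathcal T')$.

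All our inputs will be effect theories. Such a theory holds in the model with all states and no transitions, so the only static and executability laws it entails are valid ones. In particular it is *modular*: it has no implicit static laws. Moreover, any action theory that it entails becomes an effect theory once valid laws are deleted. We therefore lose nothing by taking outputs to be effect theories too.

**Definition 2.2 (Contraction Problem)** *A* contraction problem *is a pair $(\mathcal T,\Phi)$, where $\mathcal T$ is an effect theory and $\Phi=\varphi\to[a]\psi$ is a non-valid law with $\mathcal T\models\Phi$. By $\mathcal T^-$ we denote the union of the minimal subsets of $\mathcal T$ that entail $\Phi$. The laws in $\mathcal T\setminus\mathcal T^-$ are the* retained laws.

### 2.2 The Contraction Algorithm

On a contraction problem, Algorithm 2 of Varzinczak (2010), from now on *the algorithm*, returns a theory $\mathcal T_{u,\pi}$ for each $u\in val(\varphi)$ and each prime implicant $\pi$ of $\neg\psi$. This theory consists of:

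- the retained laws;
- the laws $(\varphi_i\wedge\neg\delta_u)\to[a]\psi_i$ and $(\varphi_i\wedge\delta_u)\to[a](\psi_i\vee\pi)$, for each $\varphi_i\to[a]\psi_i$ in $\mathcal T^-$;
- the law $\delta_u\to[a](\psi\vee\ell)$, for each literal $\ell$ that is true in $u$, is consistent with $\pi$, and satisfies $\ell\in\pi$ or $\mathcal T\not\models\delta_u\to[a]\neg\ell$.

We write $New(\mathcal T')=R(\mathcal T')\setminus R(\mathcal T)$ for the transitions added by a theory $\mathcal T'$, and put
$$C_{\mathrm{alg}}=\bigcup_{u,\pi}New(\mathcal T_{u,\pi}).$$
Since $New(\mathcal T_{u,\pi})\subseteq\{u\}\times val(\pi)$, all these transitions violate $\Phi$.

On our examples $C_{\mathrm{alg}}$ has a simple description. Call a set $F$ of atoms *free for* a state $v$ if every state that agrees with $v$ outside $F$ satisfies $\neg\psi$.

**Lemma 2.1** *Let $\mathcal T=\mathcal E\cup\{\Phi\}$ with $\mathcal E\not\models\Phi$, and suppose $(u,u)\in R(\mathcal T)$ for every $u\in val(\varphi)$. Then $(u,v)\in C_{\mathrm{alg}}$ if and only if $u\in val(\varphi)$, $(u,v)\in R(\mathcal E)$, and $u$ agrees with $v$ on some maximal free set for $v$.*

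**Proof:** Every subset of $\mathcal T$ that entails $\Phi$ contains $\Phi$, so $\mathcal T^-=\{\Phi\}$. The transition $(u,u)$ shows that $\mathcal T\not\models\delta_u\to[a]\neg\ell$ for every $\ell$ true in $u$.

From states other than $u$, the theories $\mathcal T_{u,\pi}$ and $\mathcal T$ allow the same transitions. They also allow the same transitions from $u$ into $val(\psi)$. A transition $(u,v)$ with $v\in val(\neg\psi)$ is allowed by $\mathcal T_{u,\pi}$ exactly when it lies in $R(\mathcal E)$, $v$ satisfies $\pi$, and $v$ agrees with $u$ on the atoms absent from $\pi$. As $\pi$ ranges over the prime implicants true in $v$, these sets of absent atoms are the maximal free sets for $v$. □

## 3. Requirements on Contraction

### 3.1 Candidate Transitions

A notion of minimal change determines which transitions may be added. We call them *candidates*. The set $C_{\mathrm{alg}}$ is one choice. Two others come from the orderings of Winslett (1988) and Forbus (1989).

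**Definition 3.1 (Distance-Based Candidates)** *A transition is* admissible *if it violates $\Phi$ but no retained law. An admissible $(u,v)$ belongs*

- *to $C_{\mathrm{inc}}$ if there is no admissible $(u,v')$ with $u\triangle v'\subsetneq u\triangle v$;*
- *to $C_{\mathrm{ham}}$ if there is no admissible $(u,v')$ with $|u\triangle v'|<|u\triangle v|$.*

### 3.2 The Postulates

**Definition 3.2 (Result)** *A* result *for $(\mathcal T,\Phi)$ is a finite nonempty set $\mathcal O$ of effect theories over $\mathfrak{Prop}$, each entailed by $\mathcal T$. Its* size *is $|\mathcal O|+\sum_{\mathcal T'\in\mathcal O}|\mathcal T'|$.*

The entailment condition is Varzinczak's Monotonicity Postulate. A law counts as one unit however long it is.

A *symmetry* of $(\mathcal T,\Phi)$ is a permutation $\sigma$ of $\mathfrak{Prop}$ with $\sigma(\mathcal T)=\mathcal T$ and $\sigma(\Phi)=\Phi$. Given a candidate set $C$, we consider four properties of a result $\mathcal O$.

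**Weak Success:** $\mathcal T'\not\models\Phi$ for some $\mathcal T'\in\mathcal O$.

**Adequacy:** $New(\mathcal T')\subseteq C$ for every $\mathcal T'\in\mathcal O$.

**Completeness:** Every candidate lies in $New(\mathcal T')$ for some $\mathcal T'\in\mathcal O$.

**Neutrality:** For every symmetry $\sigma$ and every $\mathcal T'\in\mathcal O$, the theory $\sigma(\mathcal T')$ is equivalent to a member of $\mathcal O$.

## 4. Interlude

### 4.1 How Much Do the Postulates Ask?

Adequacy and Completeness are versions, for individual transitions, of the two halves of correctness in Section 6 of Varzinczak (2010). An adequate theory may add any number of candidates at once, so alternatives may be merged freely.

Neutrality constrains the list as a whole, and a member of the list may still single out a particular state. It holds for every operator that ignores the names of atoms and the way Boolean formulas are written. The algorithm is such an operator. Its output therefore has all four properties with respect to $C_{\mathrm{alg}}$ whenever that set is nonempty. For the same reason, all three candidate sets are invariant under symmetries.

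### 4.2 Two Remarks on the Original Framework

We ask only for Weak Success because some outputs of the algorithm may still entail $\Phi$, contrary to Theorem 7.1 of Varzinczak (2010). Contract $[a]p$ from $\{[a]p,\ [a](q\vee r)\}$ and take $u=\{p\}$. The output retains $[a](q\vee r)$ and contains $\delta_u\to[a](p\vee\neg q)$ and $\delta_u\to[a](p\vee\neg r)$. Together these force $p$ in every successor of $u$.

We also take the algorithm as our reference, rather than the relevant target worlds of Definition 3.4 in that paper. Read literally, that definition admits transitions that the algorithm excludes. When $[a]p$ is contracted from $\{[a]p\}$ over the atoms $p,q$, it admits the transition from $\{p,q\}$ to $\emptyset$ by the choice $\psi'=p\vee\neg q$. The algorithm preserves the irrelevant atom $q$, as intended. We claim no bound for the literal definition, and we do not use the correctness theorems of that paper.

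## 5. The Cost of Neutrality

A member of a short neutral list must be invariant under many symmetries. Once it admits one candidate it therefore admits many, and separating those from the non-candidates takes many rectangles.

### 5.1 Two Tools

We use the *unique disjointness* bound of Kaibel and Weltge (2015, proof of Theorem 1). Let $I$ be a finite set. Suppose a family of rectangles in $2^I\times2^I$ covers every pair $(A,B)$ with $A\cap B=\emptyset$ and no pair with $|A\cap B|=1$. Then the family has at least $(3/2)^{|I|}$ members.

**Lemma 5.1** *Let $\mathcal T'$ be an effect theory, and let $u_A,v_B$ be states indexed by $A,B\subseteq I$. Suppose that $(u_A,v_B)\in R(\mathcal T')$ whenever $|A\cap B|=1$, and $(u_A,v_B)\notin R(\mathcal T')$ whenever $A\cap B=\emptyset$. Then $|\mathcal T'|\ge(3/2)^{|I|}$.*

**Proof:** For each law, the pairs $(A,B)$ such that $(u_A,v_B)$ violates it form a rectangle. Apply the bound above to these rectangles. □

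The second tool is an elementary fact about subgroups of small index. We write $[G,G]$ for the commutator subgroup of $G$. For the symmetric group $\mathrm{Sym}(P)$ this is the group $\mathrm{Alt}(P)$ of even permutations.

**Lemma 5.2** *Let $G$ be a finite permutation group and $H$ a subgroup of index at most $2^d$. Let $G_1,\dots,G_r$ be subgroups of $G$ that move pairwise disjoint sets of points. Then $[G_i,G_i]\subseteq H$ for all but at most $2d$ indices $i$.*

**Proof:** The product $D_i=G_1\cdots G_i$ is direct. Let $K_i\subseteq G_i$ be the image of $H\cap D_i$ under projection onto the last factor. The kernel of this projection is $H\cap D_{i-1}$, so $|H\cap D_r|=\prod_i|K_i|$. Therefore
$$\prod_i\,(G_i:K_i)=(D_r:H\cap D_r)\le(G:H)\le2^d.$$
It follows that $K_i=G_i$ for all but at most $d$ indices. Repeating the argument with the factors in reverse order excludes at most $d$ more.

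Let $i$ be any remaining index and let $g,g'\in G_i$. There are $x\in G_1\cdots G_{i-1}$ and $y\in G_{i+1}\cdots G_r$ with $gx\in H$ and $g'y\in H$. The elements $x$ and $y$ commute with each other and with $G_i$. So the commutator of $g$ and $g'$ equals that of $gx$ and $g'y$, and it lies in $H$. □

We shall apply this as follows. Let $G$ be the group of symmetries of a problem, let $\mathcal O$ be neutral, and let $\mathcal T'\in\mathcal O$. The $G$-orbit of $R(\mathcal T')$ has at most $|\mathcal O|$ elements. Hence the *stabilizer* $H$ of $R(\mathcal T')$ has index at most $|\mathcal O|$.

### 5.2 Distance-Based Change

We now formalize the example of the introduction, allowing several panels. Let $s,t\ge1$. The atoms are an alarm $h$ and $3st$ *lamps*, divided into $t$ *panels* of $3s$ lamps each. The formula $reg$ says that exactly $s$ lamps are true in each panel, and its states are called *regular*. Let $\mathcal E$ consist of
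$$\top\to[a](h\to reg)\qquad\text{and}\qquad(p\wedge q)\to[a]\neg(h\wedge p\wedge q),\tag{1}$$
the latter for all distinct lamps $p,q$ in the same panel. The problem $\mathsf{Panels}(s,t)$ is given by
$$\Phi=(reg\wedge\neg h)\to[a]\neg h,\qquad\mathcal T=\mathcal E\cup\{\Phi\}.$$

It has $3st+1$ atoms and $t\binom{3s}{2}+2$ laws. Counting conditions have formulas of polynomial length (Wegener, 1987), so the whole input has polynomial length. The same will hold for our other examples.

**Theorem 5.1** *Let $\mathcal O$ be a neutral result for $\mathsf{Panels}(s,t)$ that is adequate for $C_{\mathrm{inc}}$ or for $C_{\mathrm{ham}}$. If $|\mathcal O|<2^{t/2}$, then every member of $\mathcal O$ that does not entail $\Phi$ has at least $(3/2)^s$ laws.*

**Proof:** A transition $(u,v)\in R(\mathcal E)$ violates $\Phi$ exactly when both states are regular, $h\in v\setminus u$, and $u\cap v$ has at most one lamp in each panel. Such transitions exist. So $\mathcal T^-=\{\Phi\}$, and these are the admissible transitions.

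Suppose $u\cap v$ misses a panel. Replacing one lamp of $v$ in that panel by a lamp of $u$ from the same panel gives an admissible $(u,v')$ with $u\triangle v'\subsetneq u\triangle v$. If instead $u\cap v$ meets every panel, then $|u\triangle v|$ takes the least possible value, $1+2t(s-1)$. Thus $C_{\mathrm{inc}}=C_{\mathrm{ham}}$, and the candidates are the admissible transitions with exactly one common lamp in every panel.

Let $\mathcal T'\in\mathcal O$ not entail $\Phi$. By Adequacy it allows a candidate $(u,v)$. Let $H$ be the stabilizer of $R(\mathcal T')$. All permutations within a panel are symmetries, and $2\log|\mathcal O|<t$. By Lemma 5.2 there is a panel $P$ with $\mathrm{Alt}(P)\subseteq H$.

Name the lamps of $P$ as $p_j,q_j,r_j$ for $j\in I=\{1,\dots,s\}$. For $A,B\subseteq I$ put
$$u_A=(u\setminus P)\cup\{p_j:j\in A\}\cup\{q_j:j\notin A\},$$
$$v_B=(v\setminus P)\cup\{p_j:j\in B\}\cup\{r_j:j\notin B\}.$$
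These states are regular, and they have $|A\cap B|$ common lamps in $P$.

If $|A\cap B|=1$, some permutation of $P$ maps $(u,v)$ to $(u_A,v_B)$. It can be chosen even, because $s+1\ge2$ lamps of $P$ lie outside $u_A\cup v_B$ and two of them may be transposed. Hence $(u_A,v_B)\in R(\mathcal T')$.

If $A\cap B=\emptyset$, then $(u_A,v_B)$ violates $\Phi$ and is not a candidate. By Adequacy it is not in $R(\mathcal T')$. Lemma 5.1 now gives the bound. □

Assume Weak Success as well. With $t=1$, a single output theory needs $(3/2)^{(n-1)/3}$ laws, and $s=50$ gives the figure in the introduction. With $t=2s$ we have $n=6s^2+1$, and every result has size at least $(3/2)^s=2^{\Omega(\sqrt n)}$. All candidates have the same Hamming length, so minimizing globally in the manner of Dalal (1988) changes nothing.

### 5.3 Change Based on Prime Implicants

For the algorithm's own candidates we can obtain a linear exponent even for lists. We use panels of constant size and tie them together through the prime implicants of the contracted law.

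Let $k\ge4$. The atoms are $h$ and $20k$ lamps. The lamps form $2k$ *blocks*, each consisting of a *left* and a *right* panel of five lamps numbered $1,\dots,5$. Now $reg$ says that exactly two lamps are true in every panel. Let $\mathcal E$ consist of the laws (1), where $p,q$ range over distinct lamps in the same *block*.

Call a panel *low* in a state if exactly one of its lamps is true. Let $\chi$ say that:

- every panel has one or two true lamps;
- no block has two low panels;
- at most $k$ left panels and at most $k$ right panels are low.

Note that $reg$ implies $\chi$. The problem $\mathsf{Blocks}(k)$ is given by
$$\Phi=(reg\wedge\neg h)\to[a]\neg(h\wedge\chi),\qquad\mathcal T=\mathcal E\cup\{\Phi\}.$$
It has $n=20k+1$ atoms and $90k+2$ laws. Call a set of lamps *balanced* if it has exactly one lamp in each block, with $k$ in left panels and $k$ in right panels.

**Lemma 5.3** *In $\mathsf{Blocks}(k)$, $(u,v)\in C_{\mathrm{alg}}$ if and only if $u$ and $v$ are regular, $h\in v\setminus u$, and $u\cap v$ is balanced.*

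**Proof:** Transitions of this form exist, lie in $R(\mathcal E)$ and violate $\Phi$. So $\mathcal E\not\models\Phi$. A transition into a state without $h$ violates no law of $\mathcal T$. Hence Lemma 2.1 applies.

Every candidate $(u,v)$ has $u$ regular and $h\in v\setminus u$. For such a pair, membership in $R(\mathcal E)$ means that $v$ is regular and $u\cap v$ has at most one lamp per block.

Let $v$ be regular with $h\in v$, and let $F$ be free for $v$. Then $h\notin F$. Also $F\subseteq v$, since switching on another lamp would give its panel three true lamps. Switching off all of $F$ must preserve $\chi$. So $F$ has at most one lamp per block and at most $k$ lamps on each side. Conversely, every set of lamps of $v$ with these properties is free.

If such a set misses a block, it has fewer than $k$ lamps on some side, and it can be extended in that block on that side. Hence the maximal free sets are the balanced subsets of $v$. By Lemma 2.1, the remaining condition for being a candidate is that $u\cap v$ contain a balanced set. Having at most one lamp per block, it must then equal that set. □

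**Theorem 5.2** *Let $\mathcal O$ be a neutral result for $\mathsf{Blocks}(k)$ that is adequate for $C_{\mathrm{alg}}$. If $|\mathcal O|\le2^{k/16}$, then every member of $\mathcal O$ that does not entail $\Phi$ has at least $(3/2)^{k/2}$ laws. In particular, every neutral, adequate and weakly successful result has size greater than $2^{k/16}=2^{\Omega(n)}$.*

**Proof:** See Appendix A. □

## 6. The Cost of Completeness

We now drop Neutrality and ask instead that no transition of the algorithm be lost. Throughout this section the candidate set is $C_{\mathrm{alg}}$.

### 6.1 A Single Theory

A natural way to restore categorical matching is to believe just those effect laws that every output of the algorithm entails. These are the laws violated by no transition in $R(\mathcal T)\cup C_{\mathrm{alg}}$. So a theory $\mathcal T'$ axiomatizes them exactly when $\{\mathcal T'\}$ is an adequate and complete result. It may be impossible to do better than describing the action state by state.

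**Theorem 6.1** *Let $n\equiv2\pmod3$, and let $\mu$ say that the number of true atoms is divisible by three. Let $\Phi=\mu\to[a]\mu$ and $\mathcal T=\{\Phi\}$. The least number of laws in a theory $\mathcal T'$ such that $\{\mathcal T'\}$ is an adequate and complete result is exactly $|val(\mu)|$, which is at least $(2^n-1)/3$.*

**Proof:** Lemma 2.1 applies with $\mathcal E=\emptyset$. Let $w\in val(\mu)$ and $\bar w=\mathfrak{Prop}\setminus w$, so that $|\bar w|\equiv2\pmod3$. Adding one atom to $\bar w$, or removing two, makes $\mu$ true. Removing one does not. Hence the maximal free sets for $\bar w$ are its one-element subsets.

For $u,w\in val(\mu)$ the transition $(u,\bar w)$ violates $\Phi$. By Lemma 2.1 it is a candidate exactly when $u\cap\bar w\ne\emptyset$. Therefore
$$(u,\bar w)\notin R(\mathcal T')\iff u\subseteq w.$$
In particular, each $(u,\bar u)$ violates some law of $\mathcal T'$. If $(u,\bar u)$ and $(w,\bar w)$ violate the same law, then so do $(u,\bar w)$ and $(w,\bar u)$, which gives $u=w$. Thus $|\mathcal T'|\ge|val(\mu)|$.

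For the upper bound, take one law $\delta_u\to[a]\psi_u$ for each $u\in val(\mu)$, where $\psi_u$ defines the successors of $u$ in $R(\mathcal T)\cup C_{\mathrm{alg}}$. Finally,
$$|val(\mu)|=\sum_{3\mid j}\binom nj=\frac{2^n+2\cos(n\pi/3)}{3}=\frac{2^n\pm1}{3}.\qquad\square$$

### 6.2 Several Theories

An arbitrary list describes a union of intersections of complements of rectangles. In communication complexity this is a $\Sigma_2$ protocol (Babai, Frankl, & Simon, 1986), a model for which explicit lower bounds have only recently become available.

We use Theorem 1.1 of the preprint of Cao, Qi, and Wang (2026), over the field $\mathbb F_3$. Let $H_k$ be the matrix with entries $(-1)^{|A\cap B|}$ for $A,B\subseteq\{1,\dots,k\}$.

**Rigidity Theorem (Cao, Qi, & Wang, 2026)** *For $k\ge100$, every $2^k\times2^k$ matrix over $\mathbb F_3$ of rank at most $2^{\sqrt k}$ differs from $H_k$ in more than $4^k/512$ entries.*

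**Theorem 6.2** *Every adequate and complete result for $\mathsf{Blocks}(k)$, neutral or not, has size $2^{\Omega(k^{1/4})}$.*

**Proof:** See Appendix B. □

## 7. Assessment of the Bounds

### 7.1 Are the Postulates Needed?

The first item below shows that our linear exponents are optimal up to constants. The others show that each postulate used in Section 5 is necessary for a superlinear bound.

**Proposition 7.1** *Let $C$ be any of the three candidate sets of a problem, and suppose $C\ne\emptyset$. There are results consisting of a single theory that*

1. *has at most $2^n$ laws and satisfies all four postulates;*
2. *has at most $|\mathcal T|+1$ laws and satisfies Weak Success and Adequacy;*
3. *has at most $|\mathcal T|$ laws and satisfies Weak Success and Neutrality;*
4. *has $|\mathcal T|$ laws and satisfies Adequacy and Neutrality.*

**Proof:** For (1), describe $R(\mathcal T)\cup C$ with one law per state. This relation is invariant under symmetries.

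For (2), choose $(u,v)\in C$. Replace each law $\varphi_i\to[a]\psi_i$ by $(\varphi_i\wedge\neg\delta_u)\to[a]\psi_i$, and add
$$\delta_u\to[a]\Big(\delta_v\vee\bigwedge_{i\,:\,u\in val(\varphi_i)}\psi_i\Big).$$
The only new transition is $(u,v)$.

For (3) take $\mathcal T\setminus\mathcal T^-$, and for (4) take $\mathcal T$. □

On our example, Neutrality is strictly more expensive than Completeness.

**Proposition 7.2** *$\mathsf{Blocks}(k)$ has a result of size $2^{O(\sqrt k\log k)}$ that is adequate and complete for $C_{\mathrm{alg}}$.*

**Proof:** Let $g=\lceil\sqrt{2k}\,\rceil$, and divide the blocks into $g$ groups of at most $g$ blocks. We build a theory for each tuple $(k_1,\dots,k_g)\in\{0,\dots,g\}^g$ with sum $k$.

Call a pair $(x,y)$ of sets of lamps of group $i$ *acceptable* if $x\cap y$ has exactly one lamp in each block of the group, with $k_i$ of them in right panels. Start from $\mathcal E$. For each group and each unacceptable pair $(x,y)$, add a law forbidding the transitions from $val(reg\wedge\neg h)$ to $val(h)$ that restrict to $(x,y)$ on that group.

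This adds at most $g2^{20g}$ laws, all entailed by $\mathcal T$. By Lemma 5.3, the new transitions are exactly the candidates with $k_i$ common right lamps in group $i$ for every $i$. There are at most $(g+1)^g$ tuples, and together they cover all candidates. □

### 7.2 Does a Richer Syntax Help?

One might hope to compress an output theory by rewriting it with arbitrary modal formulas and shared subformulas. This does not reduce the count.

**Proposition 7.3** *Let $\Sigma$ be a set of modal formulas with the same models as an effect theory $\mathcal T'$. Suppose $\Sigma$ has $b$ distinct subformulas of the form $[a]\Theta$, with $\langle a\rangle$ read as $\neg[a]\neg$. For any disjoint sets of states $U$ and $V$, there is an effect theory with at most $b$ laws that allows the same transitions in $U\times V$ as $\mathcal T'$.*

**Proof:** For $u\in U$ and $Y\subseteq V$, let $\mathscr M(u,Y)$ be the model with all states and the relation $\{u\}\times Y$. A state other than $u$ has no successor, so what is true there depends only on that state. Let $V_\Theta$ be the set of $v\in V$ at which $\Theta$ is true when $v$ has no successor. Then $[a]\Theta$ is true at $u$ in $\mathscr M(u,Y)$ exactly when $Y\subseteq V_\Theta$.

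Put $Y_u=\{v\in V:(u,v)\in R(\mathcal T')\}$. For each subformula $[a]\Theta$, take a law forbidding
$$\{u\in U:Y_u\subseteq V_\Theta\}\times(V\setminus V_\Theta).$$
These laws forbid no transition of $R(\mathcal T')$.

Conversely, suppose $(u,v)\in U\times V$ violates none of them. Then each $[a]\Theta$ has the same truth value at $u$ in $\mathscr M(u,Y_u)$ and in $\mathscr M(u,Y_u\cup\{v\})$. The former is a model of $\Sigma$, and hence so is the latter. Thus $(u,v)\in R(\mathcal T')$. □

In all our examples $val(\varphi)$ and $val(\neg\psi)$ are disjoint, and our proofs count laws using only transitions between these two sets. So all four theorems remain true if each output theory is rewritten equivalently and we count its modal subformulas in place of its laws.

## 8. Related Work

The closest work is Section 5.4 of Varzinczak (2010), which bounds the number of laws in each output and counts the outputs of one particular algorithm. We keep its way of counting laws, but our bounds apply to every operator satisfying the postulates. We know of no earlier lower bound of this kind for action theory contraction.

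Cadoli, Donini, Liberatore, and Schaerf (1999) study the size of revised propositional knowledge bases. Their negative results concern the length of arbitrary formulas and rest on complexity-theoretic assumptions. Unconditional bounds are possible here because an effect law tests the source and the target of a transition separately. Eiter, Erdem, Fink, and Senko (2005) analyze the computational complexity of updating action descriptions, with minimality defined on sets of laws. Scheck, Niveau, and Zanuttini (2021) compare the succinctness of languages for nondeterministic actions. Our question is instead how much a description grows under a single change. Neutrality is a weak relative of the language independence studied by Marquis and Schwind (2011).

Our methods come from communication complexity and polyhedral combinatorics. The hardness of unique disjointness goes back to Razborov (1992) and de Wolf (2003). Yannakakis (1991) proved lower bounds for symmetric linear programs by observing that the parts of a small symmetric object have stabilizers containing large alternating groups. Kaibel, Pashkovich, and Theis (2012) showed that symmetry can increase the size of such programs superpolynomially, and Dawar and Wilsenach (2022) use the same stabilizer principle for circuits. Section 5 follows this strategy, with Lemma 5.2 as an elementary substitute for the theorems on subgroups of small index used there.

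Theorem 6.1 is a fooling set argument (Kushilevitz & Nisan, 1997). Its formula exploits the familiar fact that deleting every third layer of the hypercube leaves no two-dimensional face (Johnson & Entringer, 1989). In Theorem 6.2 only the reduction is ours. The passage from formulas over rectangles to rigidity is due to Razborov (1989), and the rigidity bound to Cao, Qi, and Wang (2026).

## 9. Concluding Remarks

An effect law can be contracted at the price of one extra law, provided somebody chooses a transition to add. Varzinczak's algorithm leaves that choice to the knowledge engineer by listing the alternatives. We have shown that a neutral operator restricted to the same transitions cannot avoid an exponential output, however it groups them. The obstruction already appears for modular theories with one action and a single contraction. A practical tool should therefore obtain further information, such as an observed transition or a preference among atoms, or present the alternatives without listing them.

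Three questions remain open. We do not know whether the exponent $\sqrt n$ for neutral lists under inclusion or Hamming distance is optimal. For complete lists on $\mathsf{Blocks}(k)$, the exponent lies between $k^{1/4}$ and $\sqrt k\log k$. Finally, our bounds assume a fixed vocabulary. Atoms that merely abbreviate Boolean formulas do not help, since they can be substituted away without changing the number of effect laws. Atoms that record information about the previous state are not covered by our arguments.

## Appendix A. Proof of Theorem 5.2

We describe a state on one block by the pair consisting of its true left lamps and its true right lamps. Let
$$x_0=(\{1,3\},\{2,4\}),\qquad x_1=(\{1,2\},\{1,2\}),$$
$$y_0=(\{1,4\},\{3,5\}),\qquad y_1=(\{3,4\},\{1,3\}).$$
Their intersections are:

| $\cap$ | $y_0$ | $y_1$ |
|---|---|---|
| $x_0$ | $(\{1\},\emptyset)$ | $(\{3\},\emptyset)$ |
| $x_1$ | $(\{1\},\emptyset)$ | $(\emptyset,\{1\})$ |

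Call a block *left* or *right* for a transition if the two states have exactly one common lamp in it, lying on that side. So a block carrying $(x_\alpha,y_\beta)$ is right if $\alpha=\beta=1$, and left otherwise.

Let $d=k/16$ and suppose $|\mathcal O|\le2^d$. Let $\mathcal T'\in\mathcal O$ not entail $\Phi$, and let $H$ be the stabilizer of $R(\mathcal T')$. It has index at most $2^d$ in the group of symmetries. That group contains all permutations within a panel. It also contains all permutations of the blocks, which act on lamps by preserving their side and number.

**Lemma A.1** *There is a set $J$ containing all but at most $k/2$ blocks such that $H$ contains*

- *$\mathrm{Alt}(P)$ for every panel $P$ of a block in $J$; and*
- *every 3-cycle of blocks in $J$.*

**Proof:** By Lemma 5.2, $\mathrm{Alt}(P)\subseteq H$ for all but at most $2d$ panels. Discard the blocks containing the exceptional panels.

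For a set $X$ of three blocks, let $G_X$ be the group of block permutations moving only members of $X$. Call $X$ *bad* if $[G_X,G_X]\not\subseteq H$, that is, if the 3-cycles on $X$ are not in $H$. Take a maximal family of pairwise disjoint bad sets. By Lemma 5.2 it has at most $2d$ members. Discard their blocks too.

We have discarded at most $2d+6d=k/2$ blocks. By maximality, the remaining blocks include no bad set. □

**Proof of Theorem 5.2**

By Adequacy, $\mathcal T'$ allows a candidate $(u,v)$. By Lemma 5.3 this transition has $k$ left and $k$ right blocks, so $J$ contains at least $k/2\ge2$ of each. Let $I$ consist of the left blocks in $J$ together with one right block $b_0\in J$. Then $|I|\ge k/2+1\ge3$.

For $A\subseteq I$, obtain $u_A$ from $u$ by placing $x_1$ on the blocks in $A$ and $x_0$ on those in $I\setminus A$. Obtain $v_B$ from $v$ in the same way, using $y_1$ and $y_0$. All these states are regular, and every $(u_A,v_B)$ violates $\Phi$.

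Suppose $A\cap B=\emptyset$. Then all blocks in $I$ are left for $(u_A,v_B)$, which therefore has only $k-1$ right blocks. It is not a candidate, and Adequacy gives $(u_A,v_B)\notin R(\mathcal T')$.

Suppose $A\cap B=\{b\}$. There is $\tau\in H$ that sends $b_0$ to $b$ and moves only blocks in $I$: take the identity if $b=b_0$, and a 3-cycle otherwise. The transitions $(\tau u,\tau v)$ and $(u_A,v_B)$ agree outside the blocks of $I$. On each panel $P$ of a block in $I$, both restrict to pairs of two-element sets, and the two pairs have the same intersection size, 0 or 1. So some permutation of $P$ takes the first pair to the second.

This permutation can be chosen even, because the second pair is fixed by a transposition. If its sets are disjoint, transpose the two lamps of one set. If they meet, transpose the two lamps outside their union. By Lemma A.1, all these even permutations lie in $H$. Composing them with $\tau$ gives an element of $H$ that maps $(u,v)$ to $(u_A,v_B)$. Hence $(u_A,v_B)\in R(\mathcal T')$.

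Lemma 5.1 yields $|\mathcal T'|\ge(3/2)^{|I|}\ge(3/2)^{k/2}$. The last assertion of the theorem follows because $(3/2)^{k/2}>2^{k/16}$. □

## Appendix B. Proof of Theorem 6.2

Let $k\ge100$, and let $\mathcal O$ be an adequate and complete result of size $S$. Number the blocks $1,\dots,2k$.

For $A\subseteq\{1,\dots,k\}$ and $0\le j\le k$, let $u_A^j$ be the state without $h$ that carries $x_1$ on the blocks in $A\cup\{k+1,\dots,k+j\}$ and $x_0$ on all others. Define $v_B^j$ in the same way from $y_1$ and $y_0$, with $h$ true.

The transition $(u_A^j,v_B^j)$ violates $\Phi$. It has $|A\cap B|+j$ right blocks, and all its other blocks are left. By Lemma 5.3, Adequacy and Completeness, some member of $\mathcal O$ allows it exactly when $|A\cap B|=k-j$. Consequently,
$$|A\cap B|\text{ is even}\iff\neg\bigvee_{\substack{j\,:\,k-j\text{ odd}\\ \mathcal T'\in\mathcal O}}\ \neg\bigvee_{\Psi\in\mathcal T'}z_{j,\Psi}(A,B),\tag{2}$$
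where $z_{j,\Psi}(A,B)$ is 1 if $(u_A^j,v_B^j)$ violates $\Psi$ and 0 otherwise. Each matrix $z_{j,\Psi}$ is the indicator of a rectangle. There are at most $kS$ such matrices and at most $kS$ inner disjunctions.

We now apply the polynomial approximation of Razborov (1987) and Smolensky (1987). For a vector $z$ of bits and independent uniform vectors $c_1,\dots,c_e$ over $\mathbb F_3$, consider
$$\prod_{i=1}^{e}\big(1-(c_i\cdot z)^2\big).$$
This polynomial has degree at most $2e$. It equals 1 if $z=0$. For any other $z$ it equals 0 with probability $1-3^{-e}$. It thus computes a negated disjunction with error at most $3^{-e}$.

Use it with $e=e_0=\lceil\log_3(1024\,kS)\rceil$ for each inner negated disjunction of (2), and with $e=7$ for the outer one. For each $(A,B)$, the composed polynomial $f$ is wrong with probability at most $1/1024+3^{-7}<1/512$. By averaging, we can fix the random vectors so that $2f-1$ differs from $H_k$ in fewer than $4^k/512$ entries.

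The polynomial $2f-1$ has degree at most $28e_0$ in at most $kS$ variables, and so it has at most $(kS+1)^{28e_0}$ monomials. Each monomial is the indicator of an intersection of rectangles, which is a matrix of rank at most one. The Rigidity Theorem therefore gives
$$28\,e_0\log(kS+1)>\sqrt k.$$
Since $e_0=O(\log(kS))$, we obtain $\log(kS)=\Omega(k^{1/4})$, and hence $S=2^{\Omega(k^{1/4})}$. □
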